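# IDENTIFYING A TWO-COMPONENT MIXTURE MODEL FROM ITS PHASE

Claude

*Autonomous unpublished manuscript*

Consider a mixture, with unequal weights, of two translates of an unknown symmetric distribution. Bordes, Mottelet and Vandekerkhove proved that this model is identifiable. We give a proof of a few lines, with no case analysis. The phase of the characteristic function extends to the sum of a linear function and a bounded oscillation. The slope of the linear part gives one location, the amplitude of the oscillation gives the mixing proportion, and the derivative at the origin gives the other location. The same function leads to a short proof of their consistency and rate theorem, under weaker assumptions and with a better rate.

**1. Introduction.** The cumulative distribution function (c.d.f.) of a two-component location mixture has the form

$$
G(x)=\lambda F(x-\mu_1)+(1-\lambda)F(x-\mu_2),\qquad x\in\mathbb R. \tag{1}
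$$

Both the Euclidean parameter $\theta=(\lambda,\mu_1,\mu_2)$ and the c.d.f. $F$ are unknown. The only assumption on $F$ is that it belongs to the set $\mathcal F$ of c.d.f.'s of distributions symmetric about $0$. Inference in this model rests on the identifiability theorem of Bordes, Mottelet and Vandekerkhove ([1], Theorem 2.1), obtained independently, in a slightly different form, by Hunter, Wang and Hettmansperger ([5], Theorem 2).

Both papers compare two representations of $G$. In [1] the comparison produces a vanishing sum of four sines. This sum is studied through a Vandermonde determinant and an enumeration of the possible coincidences between its frequencies, the longest case being left to the reader. The route of [5] is more economical. It reduces identifiability to a question about the symmetry of a convolution of two discrete distributions, which for model (1) has up to four atoms whose positions and weights must be matched. Butucea and Vandekerkhove [2] built root-$n$ consistent estimators on the fact that the characteristic function of $F$ is real, and they refer to [1] for the identification step.

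We do not compare representations. We compute the parameters from the argument of the characteristic function of $G$. That symmetric noise leaves this argument unchanged near the origin is well known; see Delaigle and Hall [3], who base a deconvolution method on the invariance of the phase. Recovering a finite signal from its phase is also a classical topic; see, for example, [4]. Analytic continuation from a neighborhood of the origin, and the recovery of $F$ by division, are already used in [1]. Our contribution is to replace the whole of the remaining argument by three explicit formulae.

Section 2 states the identifiability theorem. Section 3 applies the phase to the estimators of [1]. All proofs are in Section 4, and that of identifiability (Section 4.1) can be read on its own.

**2. Identifiability.** Let $\Delta=\{(x,x);x\in\mathbb R\}$. We label the components so that the first has the smaller weight. The following is Theorem 2.1 of [1].

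THEOREM 2.1. *Suppose that $(\lambda,\mu_1,\mu_2,F)$ and $(\lambda',\mu_1',\mu_2',F')$ belong to $[0,1/2)\times(\mathbb R^2\setminus\Delta)\times\mathcal F$ and give the same $G$ in* (1). *Then $\lambda=\lambda'$, $\mu_2=\mu_2'$ and $F=F'$. If $\lambda>0$, then also $\mu_1=\mu_1'$.*

The distribution $F$ need have neither a density nor moments, and its characteristic function may have zeros. The proof treats $\lambda=0$ together with $\lambda>0$, and it does not depend on the order of $\mu_1$ and $\mu_2$. It also explains the condition $\lambda<1/2$: this condition keeps the circle with center $1$ and radius $\lambda/(1-\lambda)$ inside the right half-plane.

**3. Methodology and theoretical results.** Let $X_1,\dots,X_n$ be independent observations from model (1), with true parameters $\theta_0$ and $F_0$. As in problem (P2) of [1], $\theta_0$ is an interior point of $\Theta=[0,1/2-d]\times\mathcal X$, where $0<d<1/2$ and $\mathcal X\subset\mathbb R^2\setminus\Delta$ is compact. In particular, $\lambda_0>0$. We use two assumptions.

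A1. $F_0$ is continuous and strictly increasing.

A2. $F_0$ has a bounded continuous derivative $f_0$.

Condition C1 of [1] ($F_0$ strictly increasing and Lipschitz) implies A1. Condition C2 of [1], under which $F_0''$ is continuous and integrable, implies A2.

3.1. *The estimators.* We recall the construction of [1]. Throughout the paper, $r=\lambda/(1-\lambda)$ and $\eta=\mu_2-\mu_1$. For a bounded function $H$, put

$$
A_\theta H(x)=\lambda H(x-\mu_1)+(1-\lambda)H(x-\mu_2),\qquad SH(x)=1-H(-x).
$$

Since $r<1$, the operator $A_\theta$ is inverted by the geometric series

$$
A_\theta^{-1}H(x)=\frac1{1-\lambda}\sum_{k\ge0}(-r)^kH(x+\mu_2+k\eta),
$$

and $\|A_\theta^{-1}H\|_\infty\le\|H\|_\infty/(2d)$ for $\theta\in\Theta$. Set $T_\theta=A_\theta SA_\theta^{-1}$. Under A1 we have $SF_0=F_0$, and hence $T_{\theta_0}G=G$.

Let $\hat G_n$ be the empirical c.d.f. Given an even, compactly supported density $q$ and positive bandwidths $b_n\to0$, let $\tilde G_n(x)=\int\hat G_n(x-b_nu)q(u)\,du$. The estimator $\hat\theta_n$ is any minimizer over $\Theta$ of the continuous function

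$$
K_n(\theta)=\int(T_\theta\tilde G_n-\tilde G_n)^2\,d\hat G_n,
$$

and $F_0$ is estimated by $\hat F_n=\frac12(I+S)A_{\hat\theta_n}^{-1}\hat G_n$, where $I$ is the identity.

3.2. *Consistency and convergence rates.* Write $\varepsilon_n=\|\hat G_n-G\|_\infty$, and let $|\cdot|$ denote the Euclidean norm.

THEOREM 3.1. (i) *Under* A1, *$\hat\theta_n\to\theta_0$ and $\|\hat F_n-F_0\|_\infty\to0$ almost surely.*

(ii) *Under* A1 *and* A2, *there is a constant $C$ such that, for every $n$ and every sample,*

$$
|\hat\theta_n-\theta_0|+\|\hat F_n-F_0\|_\infty\le C(\varepsilon_n+b_n).
$$

*If $f_0$ is also Lipschitz, $b_n$ may be replaced by $b_n^2$.*

The Dvoretzky–Kiefer–Wolfowitz inequality, in the form given in [6], states that $P(\varepsilon_n>u)\le2e^{-2nu^2}$ for $u>0$. Hence $\varepsilon_n$ is both $O_P(n^{-1/2})$ and $O_{\rm a.s.}(\sqrt{\log n/n})$. Under the bandwidth condition $\sqrt n\,b_n^2=O(1)$ of [1], part (ii) therefore gives the rate $O_{\rm a.s.}(n^{-1/4})$, and the rate $O_P(n^{-1/2})$ when $f_0$ is Lipschitz. Thus Theorem 3.1 contains Theorem 3.3 of [1], which asserts strong consistency under C1 and, with C2 added, the rate $o_{\rm a.s.}(n^{-1/4+\alpha})$ for all $\alpha>0$.

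**4. Proofs.** We write $\Phi_H(t)=\int e^{itx}\,dH(x)$, and $\operatorname{Arg}$ denotes the principal argument.

4.1. *Proof of Theorem* 2.1. With $r=\lambda/(1-\lambda)\in[0,1)$ and $\eta=\mu_2-\mu_1\ne0$, model (1) reads

$$
\Phi_G=M_\theta\Phi_F,\qquad M_\theta(t)=(1-\lambda)e^{i\mu_2t}(1+re^{-i\eta t}).
$$

The point $1+re^{-i\eta t}$ runs around the circle with center $1$ and radius $r$, which lies in the open right half-plane. So $M_\theta$ never vanishes, and it has the argument

$$
\psi_\theta(t)=\mu_2t+\operatorname{Arg}(1+re^{-i\eta t}), \tag{2}
$$

which is real-analytic on $\mathbb R$ and zero at $0$. By symmetry $\Phi_F$ is real, and hence positive near $0$. Thus $\psi_\theta=\operatorname{Arg}\Phi_G$ near $0$, and by analyticity $G$ determines $\psi_\theta$ on all of $\mathbb R$. Now

$$
\begin{aligned}
\lim_{t\to\infty}\psi_\theta(t)/t&=\mu_2,\\
\max_{t\in\mathbb R}\{\psi_\theta(t)-\mu_2t\}&=\arcsin r,\\
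\psi_\theta'(0)=\operatorname{Im}M_\theta'(0)&=\lambda\mu_1+(1-\lambda)\mu_2.
\end{aligned} \tag{3}
$$

The first line holds because $\operatorname{Arg}$ is bounded, and the second because the tangents from the origin to the circle make the angle $\arcsin r$ with the real axis. These formulae determine in turn $\mu_2$, then $\lambda=r/(1+r)$, and then $\lambda\mu_1$, which gives $\mu_1$ if $\lambda>0$. They therefore determine $M_\theta(t)=\lambda e^{i\mu_1t}+(1-\lambda)e^{i\mu_2t}$, hence $\Phi_F=\Phi_G/M_\theta$, and hence $F$. $\square$

4.2. *Preliminary results for Theorem* 3.1. Assume A1, and put

$$
D_\theta=T_\theta G-G,\qquad L(\theta)=\int|D_\theta|\,dG,\qquad B=1+\frac1{2d}.
$$

We shall bound $L(\hat\theta_n)$ from above and $L(\theta)$ from below. By definition,

$$
T_\theta H(x)=1-\sum_{k\ge0}(-r)^k\bigl[rH(\mu_1+\mu_2+k\eta-x)+H(2\mu_2+k\eta-x)\bigr]. \tag{4}
$$

The absolute values of the coefficients in this series sum to $(1+r)/(1-r)\le1/(2d)$. It follows that $D_\theta(x)$ is bounded and continuous in $(\theta,x)$, that $D_\theta$ has total variation at most $B$, and that

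$$
\|(T_\theta\tilde G_n-\tilde G_n)-D_\theta\|_\infty\le B\|\tilde G_n-G\|_\infty. \tag{5}
$$

The c.d.f. $x\mapsto1-G(a-x)$ has characteristic function $e^{iat}\overline{\Phi_G(t)}$. Summing the geometric series in (4), we get

$$
\Phi_{T_\theta G}(t)=e^{2i\mu_2t}\,\frac{1+re^{-i\eta t}}{1+re^{i\eta t}}\,\overline{\Phi_G(t)}=e^{2i\psi_\theta(t)}\,\overline{\Phi_G(t)}.
$$

Since $\Phi_{F_0}$ is real, $\overline{\Phi_G}=e^{-2i\psi_{\theta_0}}\Phi_G$, and so

$$
\Phi_{D_\theta}=\bigl(e^{2i(\psi_\theta-\psi_{\theta_0})}-1\bigr)\Phi_G. \tag{6}
$$

The first lemma combines the usual triangle inequality of minimum distance estimation (see [7]) with the integration by parts known as Koksma's inequality.

LEMMA 4.1. *For every sample, $L(\hat\theta_n)\le B(\varepsilon_n+2\|\tilde G_n-G\|_\infty)$.*

PROOF. Let $\delta=B\|\tilde G_n-G\|_\infty$. Apply (5) at $\hat\theta_n$ and at $\theta_0$, where $D_{\theta_0}=0$. This gives

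$$
\int|D_{\hat\theta_n}|\,d\hat G_n\le\|D_{\hat\theta_n}\|_{L^2(\hat G_n)}\le K_n(\hat\theta_n)^{1/2}+\delta\le K_n(\theta_0)^{1/2}+\delta\le2\delta.
$$

For every $\theta$, the function $h=|D_\theta|$ is continuous with total variation at most $B$. Hence

$$
\int h\,d(G-\hat G_n)=\int(\hat G_n-G)\,dh\le B\varepsilon_n.
$$

Take $\theta=\hat\theta_n$ and add the two inequalities. $\square$

LEMMA 4.2. (i) *If $\theta_j\in\Theta$ and $L(\theta_j)\to0$, then $\theta_j\to\theta_0$.*

(ii) *If* A2 *also holds, there is $c>0$ such that $L(\theta)\ge c|\theta-\theta_0|$ on $\Theta$.*

PROOF. (i) Since $L$ is continuous and $\Theta$ is compact, it suffices to show that $L(\theta)=0$ implies $\theta=\theta_0$. If $L(\theta)=0$, then $D_\theta\equiv0$, because $D_\theta$ is continuous and $G$ is strictly increasing. By (6), $\psi_\theta=\psi_{\theta_0}$ near $0$, and hence on $\mathbb R$. As $\lambda_0>0$, formulae (3) give $\theta=\theta_0$.

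(ii) Otherwise there are $\theta_j\ne\theta_0$ with $L(\theta_j)/h_j\to0$, where $h_j=|\theta_j-\theta_0|$. Since $\Theta$ is bounded, (i) gives $h_j\to0$. Passing to a subsequence, we may assume that $(\theta_j-\theta_0)/h_j$ tends to a unit vector $v=(v_0,v_1,v_2)^T$.

Let a dot denote the gradient in $\theta$. Under A2, the series (4) with $H=G$ can be differentiated term by term near $\theta_0$: the gradient of the $k$th term is $O((k+1)\rho^k)$ for some $\rho<1$, uniformly in $(\theta,x)$. Thus $D_{\theta_j}/h_j$ converges pointwise and boundedly to the continuous function $v^T\dot D_{\theta_0}$. This function is identically zero, because $\int|v^T\dot D_{\theta_0}|\,dG=\lim L(\theta_j)/h_j=0$.

Let $w$ be smooth with compact support, and let $W(x)=\int e^{itx}w(t)\,dt$, which is a Schwartz function. Fubini's theorem, integration by parts and dominated convergence give

$$
\int w(t)\,\frac{\Phi_{D_{\theta_j}}(t)}{h_j}\,dt=-\int W'(x)\,\frac{D_{\theta_j}(x)}{h_j}\,dx\longrightarrow0.
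$$

By (6) and the smoothness of (2) in $(\theta,t)$, the left-hand side tends to $2i\int w\,(v^T\dot\psi_{\theta_0})\,\Phi_G\,dt$. Since $w$ is arbitrary, $v^T\dot\psi_{\theta_0}$ vanishes near $0$.

Now $\dot\psi_\theta=\operatorname{Im}(\dot M_\theta/M_\theta)$. Writing $\theta_0=(\lambda,\mu_1,\mu_2)$ and $z=e^{-i\eta t}$, we have

$$
v^T\dot\psi_{\theta_0}(t)=\operatorname{Im}\frac{v_0(z-1)+it\{\lambda v_1z+(1-\lambda)v_2\}}{\lambda z+1-\lambda}.
$$

This function is real-analytic, so it vanishes on $\mathbb R$. At $t=2\pi/\eta$ and $t=\pi/\eta$ we obtain $(1-\lambda)v_2\pm\lambda v_1=0$, whence $v_1=v_2=0$. Its value when $z=i$ is then $v_0/\{\lambda^2+(1-\lambda)^2\}$, so $v_0=0$. This contradicts $|v|=1$. $\square$

4.3. *Proof of Theorem* 3.1. We have $\|\tilde G_n-G\|_\infty\le\varepsilon_n+\beta_n$, where

$$
\beta_n=\sup_x\Bigl|\int\{G(x-b_nu)-G(x)\}q(u)\,du\Bigr|.
$$

Under A1, $G$ is uniformly continuous, so $\beta_n\to0$. Under A2, $\beta_n=O(b_n)$. If $f_0$ is Lipschitz, Taylor's formula and $\int uq(u)\,du=0$ give $\beta_n=O(b_n^2)$. By Lemma 4.1,

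$$
L(\hat\theta_n)\le B(3\varepsilon_n+2\beta_n).
$$

Since $\varepsilon_n\to0$ almost surely, Lemma 4.2 yields all the assertions about $\hat\theta_n$.

Finally, $SF_0=F_0$ and $G=A_{\theta_0}F_0$ give

$$
\|\hat F_n-F_0\|_\infty\le\|A_{\hat\theta_n}^{-1}\hat G_n-F_0\|_\infty\le\frac1{2d}\bigl(\varepsilon_n+\|A_{\theta_0}F_0-A_{\hat\theta_n}F_0\|_\infty\bigr).
$$

Under A1 the last norm tends to $0$ almost surely, by uniform continuity of $F_0$. Under A2 it is at most a constant times $|\hat\theta_n-\theta_0|$. This proves the assertions about $\hat F_n$. $\square$
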